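# The kurtosis coefficient and the value of unclassified observations in linear discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear discrimination between normal populations in growing dimension $d$. The means and the common covariance matrix are unknown, and the probabilities and Mahalanobis distances are fixed. There are $m$ classified observations, with $\sqrt d\ll m\ll d$, and $n$ unclassified ones. For two equiprobable populations we find a sharp threshold at $nm^2=8d^3/(9\theta^2\kappa^2)$, where $\kappa$ is the excess kurtosis of the discriminant variable and $\theta$ is the share of its variance lying between groups. Above the threshold, a polynomial-time procedure asymptotically attains the Bayes error. Below it, for a random orientation, every polynomial estimator of degree $o(\min\{m^2/d,d/m\})$ has vanishing correlation with the discriminant direction. We also obtain the threshold for finding an informative direction for any fixed number and configuration of populations.

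*Keywords:* Classification; Kurtosis coefficient; Semi-supervised learning; Low-degree polynomials

## 1. Introduction

The rule of Fisher (1936) for two populations $N(\mu_j,V)$ in $\mathbb R^d$ projects the data onto $V^{-1}(\mu_1-\mu_2)$. Estimating this direction from classified observations takes a sample of order $d$. Peña and Prieto (2000) showed that the labels can be dispensed with, since for equal probabilities the direction minimizes the kurtosis of the mixture. Skewness serves for unequal probabilities (Loperfido, 2013), and Radojičić et al. (2021) give the large-sample theory. In high dimension this approach appears to be expensive. The efficient algorithm of Davis et al. (2021) uses about $d^2$ unclassified observations, and they conjecture that this cannot be improved; see also Dudeja and Hsu (2024).

This raises again the old question of what an unclassified observation is worth in comparison with a classified one. O'Neill (1978) answered it in fixed dimension. Lelarge and Miolane (2019) treated proportional dimension with $V=I$, and Azar and Nadler (2024) showed a computational benefit of combining the two samples when $V=I$ and the mean difference is sparse. With $V=I$, the covariance matrix of the mixture already points to the discriminant direction. With $V$ unknown it does not, and the information must come from higher moments.

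In this note we answer the question for unknown $V$, fixed probabilities and distances, and $\sqrt d\ll m\ll d$ classified observations. For two equiprobable populations, the critical number of unclassified observations is

$$n_c=\frac{8}{9\theta^2\kappa^2}\,\frac{d^3}{m^2}.$$

Here $\kappa$ is the excess kurtosis of the discriminant variable and $\theta$ is its between-group share of variance. With $(1+\varepsilon)n_c$ observations, a short sequence of regressions recovers Fisher's rule. With $(1-\varepsilon)n_c$, polynomials of degree $o(\min\{m^2/d,d/m\})$ fail on average over the orientation. For any other configuration of normal populations there is a corresponding threshold, determined by the first nonzero cumulant of order above two.

The result has two consequences. The first is that the samples reinforce each other: $d^{2/3}$ classified observations and a multiple of $d^{5/3}$ unclassified ones suffice, far below $d$ and $d^2$. The second is that the value of the unclassified sample jumps. Just below the threshold it is worth at most $m/2$ extra labels to a low-degree estimator. Just above, it yields the whole discriminant function.

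Failure of low-degree polynomials is standard evidence of computational hardness, but it is not a proof about all algorithms. For instance, lattice methods do better when $V$ is singular (Zadik et al., 2022), a case we exclude. Our lower bound develops the cumulant method of Schramm and Wein (2022). Even et al. (2025) apply that method to latent variable models, and Sohn and Wein (2025) obtain sharp low-degree thresholds in other planted models. A scalar recursion like ours appears in the analysis of tensor principal components with side information by Richard and Montanari (2014). Our regressions resemble the fixed-point iteration of Hyvärinen (1999), and we analyze them by conditioning in the manner of Bolthausen (2014).

## 2. The model

Consider $p$ populations $N(\mu_j,V)$ with probabilities $\alpha_j>0$ and $V$ nonsingular. Let $B$ be the between-group covariance matrix, of rank $q\ge1$, and let $\Sigma=V+B$. After an affine map that gives the mixture mean zero and $\Sigma=I$, population $j$ is

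$$N(U\xi_j,\ I-U\Theta U'),\qquad \sum_j\alpha_j\xi_j=0,\qquad \Theta=\sum_j\alpha_j\xi_j\xi_j'. \tag{1}$$

Here $\xi_j\in\mathbb R^q$, $0\prec\Theta\prec I$, and the orthonormal columns of $U$ span Fisher's discriminant space. The *configuration* $(\alpha_j,\xi_j)_{j\le p}$ stays fixed as $d\to\infty$. For convenience we admit every $d\times q$ matrix with

$$\|U'U-I\|\le d^{-1/8}, \tag{2}$$

which changes the Mahalanobis distances by $o(1)$. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm of a vector or tensor. The constants $c,C>0$ do not depend on $d$ and may change between occurrences.

The mixture has cumulant generating function $|t|^2/2+k(U't)$, where

$$k(t)=\log\sum_j\alpha_je^{\xi_j't}-\tfrac12t'\Theta t .$$

Since the $\xi_j$ are finitely many, $k\not\equiv0$. Let $r\ge3$ be the order of its first nonzero derivative at the origin, and put $\kappa=\nabla^rk(0)$.

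We observe, independently, $n$ points from the mixture and $m_j$ points from population $j$. With $m=\sum m_j$, we assume unless otherwise stated that

$$\frac{m_j}{m}\to\alpha_j,\qquad \frac m{\sqrt d}\to\infty,\qquad \frac md\to0,\qquad \frac{nm^{r-2}}{d^{r-1}}\to\lambda\in(0,\infty). \tag{3}$$

Then $n/d\to\infty$, and by the Vapnik–Chervonenkis inequality the empirical distribution functions of all projections converge uniformly. An exhaustive search for the least normal projection therefore finds an informative direction for every $\lambda$. The threshold studied here is purely computational.

For positive semidefinite $q\times q$ matrices define

$$\Lambda(S_1,\dots,S_r)=\langle\kappa,(S_1\otimes\dots\otimes S_r)\kappa\rangle/(r-1)! .$$

This form is symmetric, nonnegative and increasing in each argument. Define symmetric matrices $K(R)$ and $L(R)$, and a scalar $\psi(R)$, by

$$\operatorname{tr}SK(R)=\Lambda(S,R,\dots,R),\qquad \operatorname{tr}SL(R)=\Lambda(S,R,I,\dots,I),\qquad \psi(R)=\operatorname{tr}L(R).$$

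When $q=1$, $K(R)=\kappa^2R^{r-1}/(r-1)!$. Our results are governed by the increasing sequence

$$R_0=\Theta,\qquad R_{l+1}=\Theta+\lambda K(R_l). \tag{4}$$

Let $\lambda_c$ be the supremum of the values of $\lambda$ for which it is bounded. For $\lambda<\lambda_c$, denote its limit by $R(\lambda)$.

**Lemma 1.** *(a) For each $\gamma\in(0,1)$ there is an $M_0$ with the following property. If $S_0\succeq\gamma I$, $\psi(S_0)\ge M_0$, and $S_{i+1}\succeq\gamma\{S_i+2^{-i}K(S_i)\}$ for all $i<2l$, then $\psi(S_{2l})\ge\exp(2^l)$.*

*(b) We have $0<\lambda_c<\infty$. The function $R(\lambda)$ is continuous for $\lambda<\lambda_c$, and $\psi(R_l)\to\infty$ for $\lambda>\lambda_c$.*

**Proof.** We have $\psi(R)=\operatorname{tr}RK(I)$, and the range of every $K(R)$ lies in that of $K(I)$. Hence $\psi(K(R))\ge c\operatorname{tr}K(R)$.

In (a), $S_i\succeq\gamma^{i+1}I$, so $S_{i+1}\succeq c^{i+1}\{I+S_i+L(S_i)\}$. Therefore

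$$\psi(S_{i+2})\ge c^{i+1}\operatorname{tr}K(S_{i+1})\ge c^{i+1}\Lambda(S_i,L(S_i),I,\dots,I)\ge c^{i+1}\psi(S_i)^2,$$

where the last step uses $\operatorname{tr}\{L(S_i)^2\}\ge\psi(S_i)^2/q$. It follows that $2^{-l}\log\psi(S_{2l})\ge\log M_0-C$, which proves (a).

If $\lambda K(2\Theta)\preceq\Theta$, then $R_l\preceq2\Theta$ for all $l$. If $\lambda$ is large, (a) applies to $S_i=R_{i+1}$. Thus $0<\lambda_c<\infty$. Below $\lambda_c$, $R(\lambda)$ is a convergent power series with positive semidefinite coefficients, so it is continuous. Above $\lambda_c$, $\operatorname{tr}K(R_l)\to\infty$, and hence $\psi(R_{l+1})\to\infty$. $\square$

## 3. A bound for polynomial estimators

In this section the entries of $U$ are independent $N(0,1/d)$ variables conditioned on (2). The event (2) has probability at least $1-\exp(-cd^{3/4})$, and $E_0$ denotes expectation over $U$ without the conditioning.

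The data form an $N\times d$ matrix $X$, with $N=m+n$. They are given in the coordinates (1), so the mean and covariance matrix of the mixture are supplied free. An *estimator of degree $D$* is a polynomial map $f:\mathbb R^{N\times d}\to\mathbb R^d$ of degree at most $D$, where $D\ge1$, normalized so that $E|f(X)|^2\le1$. Its coefficients may depend on the labels and the configuration. For a unit vector $e\in\mathbb R^q$ we measure its success by $Ef'Ue$.

Put $k_i=k$ if row $i$ is unclassified, and $k_i(t)=\xi_j't-t'\Theta t/2$ if it is classified in group $j$. For a matrix $T$ with rows $t_i$, define the formal power series

$$M(T)=\frac{E_0\,Ue\exp\sum_ik_i(U't_i)}{E_0\exp\sum_ik_i(U't_i)} .$$

Let $M_D$ be its truncation at degree $D$. For a vector polynomial $P=\sum_\beta P_\beta T^\beta$, put $\|P\|_*^2=\sum_\beta\beta!\,|P_\beta|^2$.

**Lemma 2.** *If $N\le d^C$ and $D=o(\sqrt d)$, every estimator of degree $D$ satisfies*

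$$|Ef'Ue|\le(1+o(1))\|M_D\|_*+\exp(-cd^{3/4}).$$

**Proof.** For a polynomial $P$ and any $U$, define

$$E_UP=\Big[\exp\Big(|\partial|^2/2+\sum_ik_i(U'\partial_i)\Big)P\Big](0),$$

where $\partial_i$ is the gradient in row $i$. This is a polynomial in $U$, and under (2) it equals $E(P(X)\mid U)$. The definition of $M$ gives the exact identity

$$E_0E_U(f'Ue)=E_0E_U\{M_D(\partial)'f\}. \tag{5}$$

Given $U$ satisfying (2) and the groups of all rows, $X$ is its mean plus $ZV^{1/2}$. Here $Z$ is standard normal and $V=I-U\Theta U'\succeq cI$.

For some such conditioning, the second moment of $f$ is at most one. Expanding $f$ in Hermite polynomials of $Z$ and changing variables shows that its coefficients are at most $d^{CD}$. The same bound holds for those of $M_D$. Both integrands in (5) therefore have second moment at most $d^{CD}$ under $E_0$. By the Cauchy–Schwarz inequality, the complement of (2) contributes at most $\exp(-cd^{3/4})$ to each side.

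Under the same conditioning, Gaussian integration by parts in $Z$ gives

$$|E\{M_D(\partial)'f\}|\le\|M_D(TV^{-1/2})\|_*\,(E|f|^2)^{1/2}.$$

On terms of degree $s$, the squared norm on the right is the quadratic form of $(I_N\otimes V^{-1})^{\otimes s}$ in the coefficient tensor of $M_D$. That tensor does not depend on $U$. Since $V^{-1}\preceq I+CUU'$, another application of Cauchy–Schwarz reduces the lemma to

$$\max_{s\le D}\|E_0(I+CUU')^{\otimes s}\|\le1+o(1). \tag{6}$$

Let $A$ be a unit tensor of order $j$. In Wick's formula for $E_0|(U')^{\otimes j}A|^2$ there are at most $q^j(2j-1)!!$ terms. Each is at most $d^{-j}d^{j/2}$, because each copy of $A$ undergoes at most $j/2$ partial traces, and each trace multiplies the norm by at most $\sqrt d$. Hence $\|E_0(UU')^{\otimes j}\|\le j!(2q/\sqrt d)^j$. The left side of (6) is thus at most $\sum_{j\ge0}(CD/\sqrt d)^j$. $\square$

The averaging in (6) is what preserves the constant. Replacing $V$ by its smallest eigenvalue would lose a fixed factor for each degree.

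**Lemma 3.** *Let $\nu=(d+D)/d^2$ and $\eta=(qD\nu)^{1/2}$. There is a constant $C$, depending only on the configuration, with the following property. Suppose that $R\succeq0$, that $S=R+\eta I$ satisfies $CD\|S\|\le1$, and that*

$$R\succeq\nu\Big\{\sum_jm_j\xi_j\xi_j'+nK(S)+C(m\|S\|+n\|S\|^r)I\Big\}. \tag{7}$$

*Then $\|M_D\|_*^2\le e'Re$.*

**Proof.** We expand the norm in connected diagrams and compare each diagram with a spanning tree.

Differentiating $M$ at zero in rows $\mathbf i=(i_1,\dots,i_s)$ gives a tensor $M_{\mathbf i}$ with slots $0,\dots,s$, where slot $0$ is the output. Then

$$\|M_D\|_*^2=\sum_{s\le D}\frac1{s!}\sum_{\mathbf i}|M_{\mathbf i}|^2 .$$

The derivatives of $M$ are sums of joint cumulants of $Ue$ and derivatives of the $k_i(U't_i)$. The diagram formula for cumulants of Gaussian polynomials gives

$$M_{\mathbf i}=d^{-(s+1)/2}\sum_{\sigma,\pi}\langle\delta^{(q)}_\pi,e\otimes\kappa_{\mathbf i,\sigma}\rangle\,\delta^{(d)}_\pi . \tag{8}$$

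The notation is as follows:

- $\sigma$ is a partition of $\{1,\dots,s\}$ on whose blocks $\mathbf i$ is constant.
- $\kappa_{\mathbf i,\sigma}$ is the tensor product of one factor $\nabla^jk_i(0)$ for each block of size $j$ and row $i$.
- $\pi$ is a pairing of $\{0,\dots,s\}$ that connects slot $0$ and all the blocks.
- $\delta^{(d)}_\pi$ is the product of Kronecker deltas along $\pi$ in dimension $d$.

The Gram matrix of the tensors $\delta^{(d)}_\pi$, over all pairings, is nonnegative and has row sums $d(d+2)\cdots(d+s-1)$. Its norm is thus at most $(d+D)^{(s+1)/2}$, and

$$|M_{\mathbf i}|^2\le\nu^{(s+1)/2}\sum_\pi\Big(\sum_\sigma\langle\delta_\pi^{(q)},e\otimes\kappa_{\mathbf i,\sigma}\rangle\Big)^2, \tag{9}$$

with the same pairs $(\sigma,\pi)$ as in (8).

Next we merge the blocks that belong to the same row. For one row $i$ and partitions $\sigma$ of $j$ slots, put

$$b_{ij}=\sum_\sigma|\kappa_{i,\sigma}|,\qquad A_j=\sum_ib_{ij}\sum_\sigma\frac{\kappa_{i,\sigma}\kappa_{i,\sigma}'}{|\kappa_{i,\sigma}|},$$

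omitting zero tensors. The operator $A_j$ on $(\mathbb R^q)^{\otimes j}$ is positive semidefinite and commutes with permutations of the slots.

Let $\tau$ be the partition of the slots according to their row. Every $\sigma$ in (9) refines $\tau$, so $(\tau,\pi)$ is connected. Apply Cauchy–Schwarz to the inner sum, with weights $|\kappa_{\mathbf i,\sigma}|$. All terms are now nonnegative, so we may include every refinement of $\tau$ and drop the requirement that its blocks have distinct rows. This gives

$$\|M_D\|_*^2\le\sum_{s\le D}\frac{\nu^{(s+1)/2}}{s!}\sum_{(\tau,\pi)\text{ connected}}\Big\langle\delta^{(q)}_\pi,\Big(ee'\otimes\bigotimes_{F\in\tau}A_{|F|}\Big)\delta^{(q)}_\pi\Big\rangle .$$

In each diagram choose pairs $\pi_0\subset\pi$ that form a spanning tree, and suppose that $2h$ slots remain. Their delta tensor $\delta$ satisfies $\delta\delta'\preceq q^hI$. At most $(2h-1)!!\le D^h$ pairings extend $\pi_0$. The sum is therefore bounded by a sum over rooted trees in which each edge has weight $\nu$ and each unpaired slot is traced against $\eta I$.

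Remove the restriction $s\le D$, but keep every block of size at most $D$. Write $e'P_le$ for the sum over trees of height at most $l$. If the block attached to slot $0$ has size $j$, its other $j-1$ slots form an unordered set. Each of them is either unpaired or carries a subtree. The product rule for exponential generating functions gives $P_0=0$ and

$$P_{l+1}=\nu\,\Phi(P_l+\eta I),\qquad \Phi(S)=\sum_{j\le D}\frac{\operatorname{tr}_{2,\dots,j}\{A_j(I\otimes S^{\otimes(j-1)})\}}{(j-1)!},$$

where $\operatorname{tr}_{2,\dots,j}$ is the partial trace. The map $\Phi$ is increasing. It therefore suffices to show that $\nu\Phi(S)\preceq R$.

The classified rows contribute $\sum m_j\xi_j\xi_j'$ at order one. The unclassified rows contribute nothing below order $r$, and $nK(S)$ at order $r$.

For the other orders, analyticity gives $|\nabla^jk_i(0)|\le C^jj!$. Thus $b_{ij}/j!$ is at most the coefficient of $t^j$ in $\exp\sum_{l\ge1}(Ct)^l$, and $b_{ij}\le C^jj!$. A row then contributes at most $(Cj)^j\|S\|^{j-1}$ in norm at order $j$. When $D\|S\|$ is small enough, these bounds decrease geometrically for $j\le D$. The remaining terms are thus at most $C(m\|S\|+n\|S\|^r)I$, and (7) completes the proof. $\square$

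**Theorem 1.** *Let $U$ be random as above, and let $f$ be any estimator of degree $D$.*

*(a) If (3) holds with $\lambda<\lambda_c$, and $D=o(\min\{m^2/d,\,d/m\})$, then*

$$(Ef'Ue)^2\le\frac md\{e'R(\lambda)e+o(1)\}.$$

*(b) If instead $m=O(\sqrt d)$, $D=o(d^{1/3})$ and $n=o(d^{r/2}D^{1-r/2})$, then $(Ef'Ue)^2=O(\sqrt{D/d})$.*

*In both cases the correlation tends to zero.*

**Proof.** In (a) we have $D=o(d^{1/3})$, $\eta=o(m/d)$ and $Dm/d\to0$. Take $a>1$ with $a^{r-2}\lambda<\lambda_c$, and put $\bar R=aR(a^{r-2}\lambda)$. By the homogeneity of $K$,

$$\bar R=\Theta+\lambda K(\bar R)+(a-1)\Theta .$$

Since $\Theta\succ0$, the matrix $R=(m/d)\bar R$ satisfies (7) for large $d$. Apply Lemmas 2 and 3, and then let $a\downarrow1$, using Lemma 1(b).

In (b) we have $m/d=O(\eta)$, $n\eta^{r-2}/d\to0$ and $D\eta\to0$. Hence (7) holds for $R=C\eta I$ with $C$ large. $\square$

Part (b) shows that, for these estimators, $O(\sqrt d)$ labels cannot lower the exponent of the sample size below $r/2$.

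## 4. A property of iterated regressions

We now let $U$ be any matrix satisfying (2), and the standardizing map is unknown. The procedure is affine equivariant, so we may analyze it in coordinates $x=(z,g)$. Here $z\in\mathbb R^q$ contains the standardized discriminant variables and $g$ is independent standard normal noise. In these coordinates the $\xi_j$ and each slot of $\kappa$ are multiplied by $(U'U)^{1/2}=I+o(1)$. This preserves all ranks and limits, and we keep the same notation.

For a space $\mathcal F$ of directions, let $\mathcal R(\mathcal F)$ be the leading $q\times q$ block of the orthogonal projector onto $\mathcal F$. Its nonzero eigenvalues are the squared canonical correlations of the projected data with $z$. Subscripts $z$ and $g$ select the corresponding rows of a matrix.

Let $h(s)=(h_\beta(s))$ list the orthonormal Hermite polynomials of total degree $r-1$ in a vector $s$. If $W$ has orthonormal columns, then

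$$Eh(W'x)=0,\qquad E\,g\,h(W'x)'=0,\qquad YY'=K(W_zW_z')\ \text{ for }Y=E\,z\,h(W'x)'. \tag{10}$$

To see this, take the terms of degree $r-1$ in $Ee^{t'x-|t|^2/2}=e^{k(t_z)}$ and in $E\,xe^{t'x-|t|^2/2}=\{t+\nabla_tk(t_z)\}e^{k(t_z)}$, for $t$ in the range of $W$. This also shows that the entries of $Y$ are homogeneous polynomials of degree $r-1$ in $W_z$.

The first stage uses all $N$ rows repeatedly. Give $\mathbb R^N$ the inner product $\langle a,b\rangle=a'b/N$. Let $H$ be the hat matrix for regression on $x$ with an intercept, and put

$$\delta=d/N,\qquad J=(H-\delta I)/\sqrt\delta .$$

Each *response* $v_j\in\mathbb R^N$ produces a *score* $s_j$, obtained by orthonormalizing $Jv_j$ against the constant vector and the earlier scores.

- In round $0$, the responses are the normalized indicators of the $p$ classified samples.
- In each later round, they are the vectors $h_\beta(s)$ not yet used, evaluated row by row at the scores from the preceding rounds.

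Let $b_j$ be the slope vector in the regression of $s_j$ on $x$. Let $\mathcal F_l$ be the span of these vectors after round $l$. Its dimension is bounded in terms of $p$, $r$ and $l$.

**Lemma 4.** *Under (3), $\mathcal R(\mathcal F_l)=(m/d)\{R_l+o_P(1)\}$ for each fixed $l$.*

**Proof.** Put $\rho=\sqrt{m/d}$. Then

$$\rho^{2(r-2)}/\delta\to\lambda,\qquad m/N\asymp\rho^{2(r-1)},\qquad N^{-1/2}=o(\rho^{r-1}).$$

Let $\mathcal Z\subset\mathbb R^N$ be spanned by the constant vector and the $q$ columns of values of $z$. Given these values, $H$ is the projector onto $\mathcal Z$ plus a uniformly distributed projector $\Pi$ of rank $d-q$ on $\mathcal Z^\perp$.

We reveal $\Pi$ one response at a time. Let $u_j$ be the normalized residual of $v_j$ on $\mathcal Z$ and the vectors $u_i,w_i$, $i<j$. Define $\zeta_j$ and a unit vector $w_j\perp u_j$ by

$$\Pi u_j=\zeta_ju_j+\{\zeta_j(1-\zeta_j)\}^{1/2}w_j .$$

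The plane of $u_j$ and $w_j$ is invariant under $\Pi$. By orthogonal invariance, $\Pi$ remains uniform on the complement of the revealed planes. Hence, given the past, $\zeta_j$ has a beta distribution and equals $\delta+O_P(\sqrt d/N)$. It follows that

$$Ju_j=O_P(N^{-1/2})u_j+(1+o_P(1))w_j,\qquad Jw_j=O_P(1)u_j+O_P(\delta^{-1/2})w_j . \tag{11}$$

Also, $w_j$ is uniform on the unit sphere orthogonal to $\mathcal Z$, to $u_j$ and to the earlier planes. We represent it as the normalized projection of a new standard normal vector $g_j\in\mathbb R^N$. The $g_j$ are independent of each other and of the values of $z$.

Call a vector *negligible* if it is a combination of $1$, the columns of $z$, the $g_i$ and the $v_i$, with coefficients $o_P(\rho^{r-1})$. We prove by induction that $u_j$ is $v_j$ plus such a combination with coefficients $o_P(1)$, that $w_j-g_j$ is negligible, and that

$$s_j=a_j'z+\sum_{i\le j}c_{ji}g_i+\text{negligible}. \tag{12}$$

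Here the coefficient vectors $(a_j,c_j)$ are orthonormal, $c_{ji}=1_{i=j}+o_P(1)$, and

$$a_j=\delta^{-1/2}\langle z,v_j\rangle+o_P(\rho)=O_P(\rho). \tag{13}$$

Assume these statements for indices below $j$. The indicator responses have entries $O(\rho^{1-r})$, so their negligible multiples are uniformly small. Thus, successively, all earlier scores and the Hermite responses formed from them have empirical moments $O_P(1)$ of every order.

The empirical moments of $(z,g_1,g_2,\dots)$ differ from their population values by $O_P(N^{-1/2}+m/N)=o_P(\rho^{r-1})$. By Cauchy–Schwarz, omitting the negligible terms in (12) changes an empirical polynomial moment by the same order. Thus (10) applies to a Hermite response, although the coefficients in (12) are random. It gives

$$\langle z,v_j\rangle=O_P(\rho^{r-1}),\qquad\langle1,v_j\rangle=O_P(\rho^{r-1}),\qquad\langle w_i,v_j\rangle=o_P(\rho^{r-1})\quad(i<j). \tag{14}$$

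An indicator response is deterministic, so it satisfies (14) too. For it, $\langle z,v_j\rangle=\sqrt{m_j/N}\{\xi_j+o_P(1)\}$.

The responses are asymptotically orthonormal. For two Hermite responses this follows from (12). The indicators have disjoint supports, which cover only $o(N)$ rows. Hence $\langle u_i,v_j\rangle=1_{i=j}+o_P(1)$ for $i\le j$, and the assertion about $u_j$ follows. The projection and normalization of $g_j$ involve corrections $O_P(N^{-1/2})$, so $w_j-g_j$ is negligible.

Now expand $v_j$ along $\mathcal Z$, the $u_i$ and the $w_i$. On $\mathcal Z$, $J$ multiplies by $(1-\delta)/\sqrt\delta$. By (11) and (14), the coefficient of each $u_i$ in $Jv_j$ is $o_P(\rho^{r-1})$, and that of $w_i$ is $1_{i=j}+o_P(1)$. Orthonormalization therefore yields (12) and (13), with coefficient vectors orthonormal up to $o_P(\rho^{r-1})$. A negligible adjustment makes them exactly orthonormal, which completes the induction.

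By (13), the indicators contribute $\rho^2\{\Theta+o_P(1)\}$ to $\sum a_ja_j'$. Suppose this sum is $\rho^2\{R_l+o_P(1)\}$ after round $l$. By (10), the Hermite responses used up to round $l+1$ contribute

$$\delta^{-1}K(\rho^2R_l)+o_P(\rho^2)=\rho^2\{\lambda K(R_l)+o_P(1)\}.$$

This is the recursion (4).

It remains to pass from scores to slopes. Since $(I-H)J=-\sqrt\delta(I-H)$, the vectors $Hs_j$ are asymptotically orthonormal. The sample covariance matrix $\hat\Sigma$ tends to $I$ in norm, so the $b_j$ are asymptotically orthonormal too. Moreover,

$$a_j+o_P(\rho)=\langle z,s_j\rangle=\hat\Sigma_{zz}b_{j,z}+\hat\Sigma_{zg}b_{j,g}.$$

Given the values of $z$, the vector $b_{j,g}$ depends only on the projections of the noise columns onto $\mathcal Z^\perp$. These are independent of $\hat\Sigma_{zg}$. The last term is thus $O_P(N^{-1/2})$, and $b_{j,z}=a_j+o_P(\rho)$. $\square$

The proof also shows that each $a_j/\rho$ has a deterministic limit, fixed by $\lambda$ and the configuration. When these are known, a normalized combination $f$ of the $b_j$ satisfies $f'Ue=\rho\{(e'R_le)^{1/2}+o_P(1)\}$. The bound in Theorem 1(a) is therefore approached, in probability, by an efficient estimator.

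The second stage uses fresh observations. Given a space $\mathcal F$ and a block of $n_0$ unclassified observations, standardize the projections onto $\mathcal F$ within the block and call the result $s$. Regress $h(s)$ on $x$. Let $\Gamma$ be the matrix of slopes, and let $\mathcal F^+$ be the span of $\mathcal F$ and the columns of $\Gamma$. Put $\varphi(S)=S(I+S)^{-1}$, which is increasing in the positive semidefinite order.

**Lemma 5.** *Let $\mathcal F$ have bounded dimension and be independent of the block. Put $R=\mathcal R(\mathcal F)$. Suppose that $n_0\ge Cd$ and $R\succeq C(\sqrt m/d)I$, with $C$ large. Then, with probability $1-O(m^{-1/2})$,*

$$\|\Gamma_g\|^2\le C\frac d{n_0},\qquad \Gamma_z\Gamma_z'\succeq\tfrac12K(R)-C\frac{\sqrt m}{n_0}I, \tag{15}$$

$$\mathcal R(\mathcal F^+)\succeq c\Big\{R+\varphi\Big(\frac{n_0}dK(R)\Big)\Big\}. \tag{16}$$

**Proof.** Rotate the noise so that $x=(x_1,x_2)$, where $x_1$ has bounded dimension and determines both $z$ and the projections onto $\mathcal F$. Then $x_2$ is independent of the responses. Put $\omega=m^{1/4}/\sqrt{n_0}$. By Chebyshev's inequality, the empirical moments of $x_1$ up to order $2r$ have errors $O(\omega)$ with the stated probability.

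Let $G$ be the matrix of residuals of $x_2$ on $(1,x_1)$. For a response $v$, the slope on $x_2$ is $b=(G'G)^{-1}G'v$. Except with probability $Ce^{-cd}$, we have $G'G\succeq n_0I/2$ and $|G'v|^2\le Cdn_0$. Hence $|b|^2\le Cd/n_0$.

The slope on $x_1$ is $\hat\Sigma_{11}^{-1}(\hat\Sigma_{1v}-\hat\Sigma_{12}b)$. Given the values of $x_1$, $\hat\Sigma_{12}$ is independent of $G$, so $\hat\Sigma_{12}b=O(\omega)$. Now (10) gives (15). The choice of standardized basis is immaterial, since a rotation of $s$ transforms $h(s)$ orthogonally.

By the first inequality in (15), the projector onto the span of $\Gamma$ dominates $\Gamma\{\Gamma_z'\Gamma_z+(Cd/n_0)I\}^{-1}\Gamma'$. Taking leading blocks and using the second inequality,

$$\mathcal R(\mathcal F^+)\succeq\varphi\Big(\frac{n_0}{Cd}\Gamma_z\Gamma_z'\Big)\succeq c\,\varphi\Big(\frac{n_0}dK(R)\Big)-C\frac{\sqrt m}dI .$$

Averaging this with $\mathcal R(\mathcal F^+)\succeq R$ proves (16). $\square$

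Call $\kappa$ *indecomposable* if there is no subspace $0\ne\mathcal A\ne\mathbb R^q$ such that $\kappa(a,b,\cdot,\dots,\cdot)=0$ for all $a\in\mathcal A$ and $b\perp\mathcal A$. This always holds when $q=1$.

**Theorem 2.** *Assume (3) with $\lambda>\lambda_c$. There is a procedure using $O(nd^2\log^Cd)$ operations that, with probability tending to one, finds a direction $b$ with $b'Bb/b'\Sigma b\ge c$. It uses $q$, $r$ and tuning constants that depend only on $\lambda$ and the configuration.*

*If $\kappa$ is indecomposable, the procedure also estimates Fisher's space consistently in the metric $\Sigma$. It then yields a linear rule whose error converges in probability to the Bayes error.*

**Proof.** Choose $\varepsilon>0$ with $(1-\varepsilon)^{r-1}\lambda>\lambda_c$, and reserve a fraction $\varepsilon$ of every sample. Run $l_1$ rounds of the first stage on the rest, with $l_1$ to be fixed below.

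We keep the dimension at $q$ by branching. Suppose $\mathcal R(\mathcal F)\succ0$, and project the $z$-space onto $\mathcal F$. Any $q$-dimensional subspace of $\mathcal F$ within angle $\pi/4$ of this projection retains at least $\mathcal R(\mathcal F)/2$. A net of bounded size, constructed in the metric $\hat\Sigma$, contains such a subspace. We follow every member of the net, both after the first stage and after each later regression. Only one good branch needs to be analyzed.

At step $l=0,1,\dots$ of the second stage, use a new block of size $n_l=\lfloor\varepsilon n2^{-l-2}\rfloor$. Stop after $2\lceil\log_2\log(1/\rho)\rceil+4$ steps, where $\rho^2=m/d$. Throughout, $n_l/d\to\infty$, and there are $O(\log^Cd)$ branches.

Write $\rho^2S_l$ for the matrix $\mathcal R$ along the good branch. Lemma 4 gives $S_0\succeq cI$. Lemma 5 then gives $S_l\succeq c^{l+1}I$, so its hypothesis persists. Its failure probabilities add to $o(1)$.

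If $n_l\|K(\rho^2S_l)\|>d$ at some step, (16) gives $\|\rho^2S_{l+1}\|\ge c$. If this never happens, (16) gives

$$S_{l+1}\succeq\gamma\{S_l+2^{-l}K(S_l)\},\qquad S_0\succeq\gamma I,$$

with $\gamma$ independent of $l_1$. By Lemmas 1(b) and 4, we can fix $l_1$ so that $\psi(S_0)\ge M_0$. Lemma 1(a) then gives $\psi\ge\rho^{-4}$ at the last step. This contradicts $\rho^2S_l\preceq I$.

Thus some candidate space has $\|\mathcal R\|\ge c$, and one of its $\hat\Sigma$-orthonormal basis vectors has $b'Bb/b'\Sigma b\ge c$. Estimate this ratio for all candidate basis vectors from half of the reserved classified observations, and take the largest. The estimates are uniformly consistent by Chebyshev's inequality, since there are $O(\log^Cd)$ candidates. This proves the first assertion.

For the second, add $b$ to the space $\mathcal F_0$ of the first stage. The resulting space has $\mathcal R\succeq c(P+\rho^2I)$, where $P=aa'$ for a unit vector $a$. Use $q$ further blocks, each of size proportional to $n$. Since

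$$(n/d)K(P+\rho^2I)\succeq cL(P),$$

each application of Lemma 5 replaces $P$ by $P+L(P)$ in this bound.

If the range $\mathcal A$ of $P$ does not grow, then $\Lambda(vv',P,I,\dots,I)=0$ for all $v\perp\mathcal A$. Indecomposability then forces $\mathcal A=\mathbb R^q$. After $q-1$ applications we therefore have $\mathcal R\succeq cI$, with $c$ uniform in $a$ by compactness.

Indecomposability also gives $K(I)\succ0$. In the last block, (15) thus yields $\Gamma_g\to0$ and $\Gamma_z\Gamma_z'\succeq cI$. The leading $q$ left singular directions of $\Gamma$, in the metric $\hat\Sigma$, converge to Fisher's space. Finally, apply ordinary discriminant analysis to these $q$ variables, using the remaining classified observations. This is a problem of fixed dimension, and its error converges to the Bayes error. $\square$

We finish by evaluating the threshold in the main cases.

**Corollary 1.** *For two populations at Mahalanobis distance $\Delta$, put $\theta=\alpha_1\alpha_2\Delta^2/(1+\alpha_1\alpha_2\Delta^2)$. Assume (3).*

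*(a) If $\alpha_1=\alpha_2$, then $r=4$, $\lambda=\lim nm^2/d^3$, and*

$$\lambda_c=\frac8{9\theta^2\kappa^2}=\frac2{9\theta^6}.$$

*(b) If $\alpha_1\ne\alpha_2$, then $r=3$, $\lambda=\lim nm/d^2$, and*

$$\lambda_c=\frac1{2\theta\kappa^2}=\frac{\alpha_1\alpha_2}{2\theta^4(\alpha_1-\alpha_2)^2}.$$

*For $\lambda>\lambda_c$, the Bayes error is attained asymptotically in polynomial time. For $\lambda<\lambda_c$, the squared correlation in Theorem 1(a) is asymptotically at most $3/2$ times $m\theta/d$ in case (a), and at most twice $m\theta/d$ in case (b). Here $m\theta/d$ is the value given by the classified means alone.*

**Proof.** We have $q=1$ and $\Theta=\theta$. In (a), $\kappa=-2\theta^2$. In (b), $\kappa^2=\theta^3(\alpha_1-\alpha_2)^2/(\alpha_1\alpha_2)$. With $R=\theta t$, the fixed-point equation of (4) is

$$\frac{t-1}{t^{r-1}}=\frac{\lambda\kappa^2\theta^{r-2}}{(r-1)!}.$$

The left side is largest at $t=(r-1)/(r-2)$. Its maximum is $4/27$ for $r=4$ and $1/4$ for $r=3$. The smallest solution, when there is one, does not exceed the maximizing value of $t$. Theorems 1 and 2 give the result. $\square$

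**Corollary 2.** *For $p\ge4$ affinely independent means, $r=3$ and $\kappa$ is indecomposable. Hence, under (3), all of Fisher's space is recovered when $\lim nm/d^2>\lambda_c$. For equiprobable and equidistant populations, $\Theta=\theta I$ and $\lambda_c=1/\{2(p-2)\theta^4\}$.*

**Proof.** The only linear relation among the $\xi_j$, up to scale, is $\sum\alpha_j\xi_j=0$. Hence the contraction of the third cumulant, $\sum_j\alpha_j(a'\xi_j)(b'\xi_j)\xi_j$, vanishes exactly when $(a'\xi_j)(b'\xi_j)$ is constant in $j$.

Suppose that this holds for all $a\in\mathcal A$ and $b\perp\mathcal A$, where $0\ne\mathcal A\ne\mathbb R^q$. If one of the constants is nonzero, both subspaces have dimension one, so $p=3$. If all are zero, the two spaces of functions $j\mapsto a'\xi_j$ and $j\mapsto b'\xi_j$ have disjoint supports. These functions have mean zero, so $q\le p-2$. Both cases are impossible. The third cumulant is therefore nonzero and indecomposable.

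In the equidistant case, $\xi_i'\xi_j=\theta(p1_{i=j}-1)$, so $|\kappa|^2=(p-1)(p-2)\theta^3$. By symmetry, $K(tI)=(p-2)\theta^3t^2I/2$. The resulting quadratic fixed-point equation has a solution exactly when $2\lambda(p-2)\theta^4\le1$. $\square$
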